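# Iterated Logarithms and the Limit Points of the Inexact Log-exponential Regularization Method for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under MPCC-LICQ, approximate second order stationary points of the log-exponential regularization have M-stationary limits. We ask which M-stationary points really occur, and how this depends on the subproblem tolerance. We give the answer for $C^3$ data at points where MPCC-LICQ holds, active inequalities have positive multipliers, no biactive pair has two zero multipliers, and the Hessian of the Lagrangian is nonsingular on certain subspaces. Upper level strict complementarity is not assumed. For small values of the parameter $t$, a finite rule lists all nearby KKT points, with their Morse indices and their expansions in $t\ln(1/t),\ t\ln\ln(1/t),\dots$. Such a point is either never a limit, or a limit of strict local minimizers, or a limit only above a threshold tolerance of exact order $t\ln\cdots\ln(1/t)$. Every number of logarithms occurs for a convex quadratic objective. Among these points, a tolerance $O(t)$ therefore gives the same limits as exact solution, while no tolerance $t\ln\cdots\ln(1/t)$ does so for all problems.

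**Key words:** *mathematical programs with complementarity constraints, log-exponential regularization, inexact second order conditions, Morse index, iterated logarithms*

**Mathematics Subject Classification:** *90C30, 90C31, 90C33*

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{G(z),H(z)\}=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ are of class $C^3$.

Regularization methods approximate (1.1) by smooth problems $NLP(t)$ with $t\searrow0$. Second order conditions for these problems typically give M-stationary limits, and strong stationarity is derived from upper level strict complementarity (ULSC) or a similar hypothesis [3, 12]. Kanzow & Schwartz [5] show that inexact solution of the subproblems can weaken the convergence results. The log-exponential regularization is studied in [8, 15]. Xu, Pang, Lv & Xue [14] prove that its approximate second order stationary points have M-stationary limits under MPCC-LICQ, and S-stationary limits if ULSC also holds. Their theorem allows any tolerances $\varepsilon\to0$, whereas their algorithm keeps $\varepsilon$ proportional to $t$.

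This suggests a question. *If ULSC fails, which M-stationary points are limits of the method, and does the extra accuracy of the algorithm exclude any of them?* Put $\ell_1=\ln(1/t)$ and $\ell_{r+1}=\ln\ell_r$. At a point $z^*$ satisfying the conditions in the abstract (Assumption 2.1 below), we prove the following.

- The KKT points of $NLP(t)$ near $z^*$ correspond one-to-one to certain subsets of the pairs violating ULSC. All of them are nondegenerate, and we find their indices and their positions up to $o(t)$ (Theorem 3.4).
- There is a number $r^*\in\{0,1,\dots,\infty\}$, computed by linear algebra, that answers the question. If $r^*=0$, then $z^*$ is never a limit. If $r^*=\infty$, it is a limit of strict local minimizers. Otherwise the smallest tolerance attainable near $z^*$ has exact order $t\ell_{r^*}$ (Theorem 4.1).
- If the Hessian is positive definite on the relevant subspace, at most $m$ convex quadratic programs identify the multipliers whose signs the method can detect, and the accuracy needed for each (Theorem 4.3).

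The closest results on tracing stationary points are those of Bouza & Still [1] and Lämmel & Shikhman [6, 7]. They concern other regularizations, and their uniqueness and index theorems require all biactive multipliers to be nonzero. Ralph & Wright [9] obtain rates for the Scholtes scheme at S-stationary points under weaker complementarity hypotheses. Local minimizers converging to a point that is not S-stationary appear, for another scheme, in [7, Example 1]. We know of no earlier exact count without ULSC, and no earlier criterion for such limits.

The convex part of our asymptotics has precedents outside MPCC. Exponential penalty paths in linear programming are analyzed in [2], and [10] relates exponential losses to maximum margin problems. Soudry et al. [13] describe gradient descent on degenerate separable data by a hierarchy of maximum margin problems with iterated logarithms as coefficients. The hierarchy (4.2) below is theirs. Our contribution is to find it in MPCC, to extend it to indefinite Hessians and multipliers of both signs, and to derive the count, the indices and the tolerance thresholds.

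Section 2 contains the definitions. Section 3 classifies the KKT points, and Section 4 treats inexact solution. Examples are given in Section 5, and Section 6 concludes.

We write $x_F$ for a subvector, $Q_{FF}$ for a principal submatrix and $\mathbf 1_R$ for the indicator vector of a set $R$. The number of negative eigenvalues of a symmetric matrix $W$ restricted to a subspace $T$ is $\operatorname{ind}(W|T)$.

## 2 The Log-exponential Regularization near a Degenerate Point

Fix a feasible point $z^*$. Let $\mathcal I_g$ be the set of active inequalities, and let $\mathcal I_{00}$ be the set of $i$ with $G_i(z^*)=H_i(z^*)=0$. Both (1.1) and its regularization are symmetric in $G_i$ and $H_i$. We may thus assume that every other index lies in $\mathcal I_{+0}=\{i\mid G_i(z^*)>H_i(z^*)=0\}$. For $w=(z,\lambda_{\mathcal I_g},\mu,u,v)$, put

$$\mathcal L(w)=f(z)+\sum_{i\in\mathcal I_g}\lambda_ig_i(z)+\mu^Th(z)-u^TG(z)-v^TH(z).$$

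**Definition 2.1** ([11, 14]). The point $z^*$ is *C-stationary* if $\nabla_z\mathcal L(w^*)=0$ for some $w^*=(z^*,\lambda^*,\mu^*,u^*,v^*)$ with $\lambda^*\ge0$, $u^*_{\mathcal I_{+0}}=0$ and $u_i^*v_i^*\ge0$ on $\mathcal I_{00}$. It is *M-stationary* if, moreover, no $i\in\mathcal I_{00}$ has $u_i^*<0$ and $v_i^*<0$. It is *S-stationary* if $u_i^*,v_i^*\ge0$ on $\mathcal I_{00}$. *ULSC* means $u_i^*v_i^*\neq0$ on $\mathcal I_{00}$. *MPCC-LICQ* means that the gradients of $g_{\mathcal I_g}$, $h$, $G_{\mathcal I_{00}}$ and $H$ at $z^*$ are linearly independent.

The regularized problem $NLP(t)$ is

$$\min_z\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \phi_i(z;t):=-t\ln\big(e^{-G_i(z)/t}+e^{-H_i(z)/t}\big)=0,\quad i=1,\dots,m.$$

The weights

$$\nu_{i1}=e^{(\phi_i-G_i)/t},\qquad \nu_{i2}=e^{(\phi_i-H_i)/t}\tag{2.1}$$

are positive and sum to one. We have $\nabla\phi_i=\nu_{i1}\nabla G_i+\nu_{i2}\nabla H_i$ and

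$$\nabla^2\phi_i=\nu_{i1}\nabla^2G_i+\nu_{i2}\nabla^2H_i-\frac{\nu_{i1}\nu_{i2}}t(\nabla G_i-\nabla H_i)(\nabla G_i-\nabla H_i)^T.\tag{2.2}$$

Let $L=f+\lambda^Tg+\mu^Th-\sum_i\delta_i\phi_i$, and let $\bar T(z;t)$ be the orthogonal complement of the gradients of $g_{\mathcal I_g}$, $h$ and $\phi_1,\dots,\phi_m$ at $z$.

**Definition 2.2** ([14]). Let $\varepsilon\ge0$. We call $z$ an *$\varepsilon$-KKT point* of $NLP(t)$ if, for some $(\lambda,\mu,\delta)$ and all $i$,

$$\|\nabla_zL\|_\infty\le\varepsilon,\quad g_i\le\varepsilon,\quad\lambda_i\ge-\varepsilon,\quad|\lambda_ig_i|\le\varepsilon,\quad\|h\|_\infty\le\varepsilon,\quad|\phi_i|\le\varepsilon.\tag{2.3}$$

It is an *$\varepsilon$-second order stationary point* if the same multipliers satisfy

$$d^T\nabla_z^2L\,d\ge-\varepsilon\|d\|^2\quad\text{for all }d\in\bar T(z;t).\tag{2.4}$$

Under MPCC-LICQ, only C-stationary points can be limits of $\varepsilon$-KKT points as $t,\varepsilon\to0$; see the proof of [14, Theorem 3.1]. So let $z^*$ be C-stationary, and set

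$$J=\{i\in\mathcal I_{00}\mid u_i^*v_i^*=0\},\qquad K=\mathcal I_{00}\setminus J,\qquad W=\nabla_z^2\mathcal L(w^*).$$

By symmetry we arrange that $u_J^*=0$. For $F\subseteq J$, let $T_F$ be the orthogonal complement of the gradients of $g_{\mathcal I_g}$, $h$, $H$ and $G_{\mathcal I_{00}\setminus F}$ at $z^*$.

**Assumption 2.1.**

(a) The point $z^*$ is C-stationary and satisfies MPCC-LICQ.

(b) $\lambda_i^*>0$ for $i\in\mathcal I_g$, and $v_i^*\ne0$ for $i\in J$.

(c) $W$ is nonsingular on $T_F$ for every $F\subseteq J$.

For $J=\emptyset$ this is the usual notion of a nondegenerate C-stationary point [4]. Condition (c) holds whenever $W$ is positive definite on $T_J$.

For $x\in\mathbb R^J$, let $d(x)$ be the unique vector in $T_J$ with $\nabla G_J(z^*)^Td(x)=x$ and $Wd(x)\perp T_\emptyset$. Define the symmetric matrix $Q$ by

$$x^TQx'=d(x)^TWd(x').$$

The space $T_F$ is the $W$-orthogonal direct sum of $T_\emptyset$ and $\{d(x)\mid x_{J\setminus F}=0\}$. Hence (c) implies that every principal submatrix of $Q$ is nonsingular.

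**Definition 2.3.** Let $S\subseteq J$ and $F=J\setminus S$. Put $R_1=S$. For $r=1,2,\dots$, let $D^r\in\mathbb R^J$ be the unique solution of

$$D^r_S=\mathbf 1_{R_r},\qquad (QD^r)_F=0,$$

and put $S_r=\{i\in R_r\mid(QD^r)_i\ne0\}$ and $R_{r+1}=R_r\setminus S_r$. The sets $S_r$ are the *levels* of $S$.

If $R_r\ne\emptyset$, then $S_r\neq\emptyset$, since otherwise $D^r$ would give a null vector of the principal submatrix indexed by $F\cup R_r$. Thus $S$ is partitioned into nonempty levels $S_1,\dots,S_{\bar r}$ with $\bar r\le|S|$, and $D^r=0$ for $r>\bar r$.

**Definition 2.4.** For $r\ge0$, the set $S$ is *$r$-admissible* if

(i) $v_i^*(QD^s)_i>0$ for all $s\le r$ and $i\in S_s$;

(ii) for each $j\in F$, the first nonzero number among $D_j^1-1,\dots,D_j^r-1$, if there is one, is positive.

It is *admissible* if it is $r$-admissible for all $r$. Its *index* is

$$\iota(S)=\big|\{i\in K\cup S\mid v_i^*<0\}\big|+\operatorname{ind}(W|T_F).$$

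Since $D_j^{\bar r+1}-1=-1$, ties in (ii) are always broken. This is why no genericity condition on $Q$ is needed beyond (c). It also shows that a $|J|$-admissible set is admissible, and that $\emptyset$ is admissible only if $J=\emptyset$.

Put $X^r=\sum_{s=1}^r(\ell_s-\ell_{s+1})D^s$ and $X=X^{\bar r}$. The definitions give, as $t\searrow0$,

$$\begin{aligned}
&X_i^r=\ell_1-\ell_{s+1},&&(QX^r)_i=\ell_s\big((QD^s)_i+o(1)\big),&&i\in S_s,\ s\le r,\\
&X_i^r=\ell_1-\ell_{r+1},&&(QX^r)_i=0,&&i\in R_{r+1},\\
&X_j^r=\ell_1-\ell_{r+1}+\textstyle\sum_{s\le r}(\ell_s-\ell_{s+1})(D_j^s-1),&&(QX^r)_j=0,&&j\in F.
\end{aligned}\tag{2.5}$$

Taking $r=\bar r+1$ shows that, for admissible $S$,

$$X_j-\ell_1\to+\infty\qquad(j\in F).\tag{2.6}$$

## 3 Convergence Results

Assumption 2.1 is in force in this section and the next. An *approximate KKT sequence* is a sequence of solutions of (2.3) with $t\searrow0$, $\varepsilon\to0$ and $z\to z^*$. We suppress the sequence index and write

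$$x=G_J(z)/t,\qquad\omega_i=\delta_i\nu_{i1}/t\ \ (i\in J),\qquad\eta=1+\varepsilon/t.$$

We first eliminate all variables except $G_J$. For $i\in\mathcal I_{+0}$, let $E_i=e^{(H_i-G_i)/t}$ if $t>0$ and $E_i=0$ if $t\le0$. This function is $C^3$ near $(z^*,0)$. Let $\Theta(w,t)$ be the vector with components

$$\begin{aligned}
&\nabla_z\mathcal L(w),\quad g_{\mathcal I_g}(z),\quad h(z),\\
&H_i-t\ln(1+u_i/v_i)\ \ (i\in\mathcal I_{00}),\qquad G_i-t\ln(1+v_i/u_i)\ \ (i\in K),\\
&H_i-t\ln(1+E_i),\quad u_i-v_iE_i\ \ (i\in\mathcal I_{+0}).
\end{aligned}$$

It is $C^2$ near $(w^*,0)$ and vanishes at that point.

**Lemma 3.1.** *The equations $G_J(z)=a$, $\Theta(w,t)=\theta$ have a locally unique $C^2$ solution $w(a,\theta,t)$ with $w(0,0,0)=w^*$. For fixed vectors $\bar z$ and $\bar u$, its components satisfy*

$$z=z^*+d(a)+t\bar z+O(\Delta),\qquad u_J=Qa+t\bar u+O(\Delta),\qquad\Delta=\|\theta\|+\|a\|^2+t^2.\tag{3.1}$$

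*(1) Along an approximate KKT sequence, put $u_i=\delta_i\nu_{i1}$ and $v_i=\delta_i\nu_{i2}$. Then $w\to w^*$, and eventually $w=w(tx,\theta,t)$ with $\theta=O(\varepsilon)$. Moreover,*

$$\omega=Qx+O(\eta+t\|x\|^2),\qquad v_i^*\omega_i>0,\qquad x_i=\ell_1-\ln|\omega_i|+O(\eta)\quad(i\in J).\tag{3.2}$$

*(2) For small $a$ and $t>0$, let $w=w(a,0,t)$, $\delta=u+v$ and*

$$\rho_i=e^{-a_i/t}-u_i/\delta_i\qquad(i\in J).$$

*If $\rho$ is small, then $z$ is an $O(\|\rho\|)$-KKT point of $NLP(t)$, with $\omega_i=\delta_ie^{\ell_1-a_i/t}/(1+\rho_i)$. Every approximate KKT sequence with $\varepsilon=0$ is eventually of this form with $\rho=0$.*

*Proof.* Up to ordering, $\Theta(w,0)=(\nabla_z\mathcal L,g_{\mathcal I_g},h,H,G_K,u_{\mathcal I_{+0}})$. Let $\dot w$ lie in the kernel of the square Jacobian of $(G_J,\Theta(\cdot,0))$ at $w^*$. Then $\dot z\in T_\emptyset$ and $W\dot z\perp T_\emptyset$, so $\dot z=0$ by (c). MPCC-LICQ then gives $\dot w=0$. Hence the implicit function theorem applies.

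Let $\dot w$ now be the derivative of $w(a,0,0)$ at $a=0$ in a direction $y$. Then $\dot z\in T_J$, $\nabla G_J^T\dot z=y$, and

$$d'^TW\dot z=\dot u_J^T\nabla G_J^Td'\quad\text{for all }d'\in T_J.$$

Taking $d'\in T_\emptyset$ gives $\dot z=d(y)$, and taking $d'=d(y')$ gives $\dot u_J=Qy$. Taylor's formula yields (3.1).

(1) For $i\notin\mathcal I_g$, (2.3) gives $\lambda_i=O(\varepsilon)$, so $\nabla_z\mathcal L(w)=O(\varepsilon)$. For $i\in\mathcal I_{+0}$ we have $u_i=v_iE_i$ and $E_i\to0$. Thus $\nabla f(z)$ is, up to $O(\varepsilon)$, a combination of

$$\nabla g_{\mathcal I_g},\quad\nabla h,\quad\nabla G_{\mathcal I_{00}},\quad\nabla H_{\mathcal I_{00}},\quad\nabla H_i+E_i\nabla G_i\ \ (i\in\mathcal I_{+0}).$$

These vectors have linearly independent limits, so $w\to w^*$. Since $\lambda^*>0$, we get $g_{\mathcal I_g}=O(\varepsilon)$. By (2.1), each component of $\Theta$ containing a logarithm equals $\phi_i$. Hence $\Theta(w,t)=O(\varepsilon)$, and (3.1) gives the first relation in (3.2). The other two follow from

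$$\omega_i=\delta_ie^{\ell_1-x_i+\phi_i/t},\qquad\delta_i\to v_i^*\neq0\qquad(i\in J).\tag{3.3}$$

(2) Put $\lambda_i=0$ for $i\notin\mathcal I_g$. For $i\notin J$, the equation $\Theta=0$ gives $\phi_i=0$, $\delta_i\nu_{i1}=u_i$ and $\delta_i\nu_{i2}=v_i$. For $i\in J$ it gives $e^{-H_i/t}=v_i/\delta_i$. Therefore

$$e^{-\phi_i/t}=1+\rho_i,\qquad\delta_i\nu_{i1}-u_i=v_i-\delta_i\nu_{i2}=\frac{v_i\rho_i}{1+\rho_i}.$$

This proves (2.3) with $\varepsilon=O(\|\rho\|)$, and (2.1) gives the formula for $\omega_i$. The last assertion follows from (1) and (3.3). □

The next lemma relates the curvature of $NLP(t)$ to the index of a set.

**Lemma 3.2.** *Consider an approximate KKT sequence.*

*(1) If $|\omega_i|\to\infty$ on $S$ and $\omega_j\to0$ on $J\setminus S$, then $\nabla_z^2L$ is eventually nonsingular on $\bar T(z;t)$, with $\iota(S)$ negative eigenvalues.*

*(2) If (2.4) holds, there is a set $S$ with $\iota(S)=0$ such that, along a subsequence, $|\omega_i|$ is bounded away from zero on $S$ and bounded on $J\setminus S$.*

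*Proof.* For $d\in\bar T(z;t)$ we have $(\nabla G_i-\nabla H_i)^Td=\nabla G_i^Td/\nu_{i2}$. By (2.2) and Lemma 3.1(1),

$$d^T\nabla_z^2L\,d=d^T(W+o(1))d+\sum_{i=1}^m\kappa_i(\nabla G_i^Td)^2,\qquad\kappa_i=\frac{\delta_i\nu_{i1}}{t\nu_{i2}}.$$

Each $\nu_{i2}$ has a positive limit, which equals one outside $K$. On $\mathcal I_{+0}$ we have $\kappa_i\to0$, since $E_i/t\to0$. On $K$ we have $|\kappa_i|\to\infty$, and on $J$ we have $\kappa_i=(1+o(1))\omega_i$. On all of $\mathcal I_{00}$, the sign of $\kappa_i$ is eventually that of $v_i^*$.

Let the columns of $Y$ be a basis of $T_\emptyset$. By MPCC-LICQ, the linear map

$$d\mapsto\big(\nabla g_{\mathcal I_g}^Td,\ \nabla h^Td,\ (\nabla\phi_i^Td)_{i\le m},\ \nabla G_{\mathcal I_{00}}^Td,\ Y^Td\big)$$

has an invertible limit. Thus $\alpha=\nabla G_{\mathcal I_{00}}^Td$ and $\beta=Y^Td$ are coordinates on $\bar T(z;t)$, and the map $(\alpha,\beta)\mapsto d$ converges. For $F\subseteq J$, its limit sends $\{\alpha_i=0,\ i\notin F\}$ onto $T_F$. In these coordinates the Hessian is

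$$A+\operatorname{diag}(\kappa_{\mathcal I_{00}},0),\qquad A\to A^*,$$

and the $(\alpha_F,\beta)$ block of $A^*$ represents $W$ on $T_F$.

(1) The block indexed by $K\cup S$ is a bounded perturbation of a diagonal matrix whose entries diverge. Its inertia is given by the signs of the $v_i^*$, and its inverse tends to zero. Its Schur complement therefore tends to the nonsingular matrix representing $W$ on $T_{J\setminus S}$. Adding the two inertias proves (1).

(2) By (2.4), every $\kappa_i$ is bounded below, so $v_K^*>0$. Pass to a subsequence on which each $\omega_i$ converges in $(-\infty,+\infty]$. Let $S$ consist of the indices with positive limit, so that $v_S^*>0$. On $F=J\setminus S$ the limits are finite and nonpositive. Hence (2.4), restricted to the $(\alpha_F,\beta)$ block, shows that $W$ is positive semidefinite on $T_F$. Thus $\iota(S)=0$. □

The main step is to separate the scales in (3.2).

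**Lemma 3.3.** *Along an approximate KKT sequence, let $|\omega_i|$ be bounded away from zero on $S$ and bounded on $F=J\setminus S$. If $r\ge1$ and $\eta=o(\ell_r)$, then $S$ is $r$-admissible. If also $r\ge\bar r$, then $x=X+O(\eta)$.*

*Proof.* We first show that $\|x\|=O(\ell_1)$. Otherwise, along a subsequence, $\|x\|/\ell_1\to\infty$ and $x/\|x\|\to\xi\ne0$. Since $tx\to0$, (3.2) gives $\omega/\|x\|\to Q\xi$. If $(Q\xi)_i\ne0$, then $\ln|\omega_i|=o(\|x\|)$, and the last relation in (3.2) gives $\xi_i=0$. So $Q\xi$ vanishes on the support of $\xi$, which contradicts the nonsingularity of the principal submatrices. Consequently $\omega=Qx+O(\eta)$.

Let $P:\mathbb R^S\to\mathbb R^J$ be the linear map with $(Py)_S=y$ and $(QPy)_F=0$. Then $D^s=P\mathbf 1_{R_s}$. Since $(Qx)_F=O(\eta)$, we have $x=Px_S+O(\eta)$.

We prove by induction on $s=0,\dots,r$ that

$$\omega_i/\ell_\sigma\to(QD^\sigma)_i\ne0\qquad\text{for all }\sigma\le s,\ i\in S_\sigma.\tag{3.4}$$

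The case $s=0$ is empty. Assume (3.4) for some $s\le r$, and write $R=R_{s+1}$. For $i\in S_\sigma$ with $\sigma\le s$, we have $\ln|\omega_i|=\ell_{\sigma+1}+O(1)$. Comparing (3.2) with (2.5), we obtain

$$x=X^s+Py+O(\eta),\qquad y_i=\begin{cases}\ell_{s+1}-\ln|\omega_i|,&i\in R,\\0,&i\in S\setminus R.\end{cases}\tag{3.5}$$

Since $(QX^s)_R=0$, it follows that

$$\omega_R=(QPy)_R+O(\eta).\tag{3.6}$$

For $i\in R$, the lower bound on $|\omega_i|$ gives $\big|\ln|\omega_i|\big|\le O(1)+\|\omega_R\|^{1/2}$. Substituting this into (3.6) shows that $\|\omega_R\|=O(\ell_{s+1}+\eta)$, and then

$$\ln|\omega_i|=O\big((\ell_{s+1}+\eta)^{1/2}\big)\qquad(i\in R).\tag{3.7}$$

If $s<r$, then $\eta=o(\ell_{s+1})$, so $y/\ell_{s+1}\to\mathbf 1_R$. Now (3.6) gives $\omega_R/\ell_{s+1}\to(QD^{s+1})_R$, which is (3.4) for $s+1$.

Condition (i) of Definition 2.4 follows from (3.4) and $v_i^*\omega_i>0$. For $s=r$, (3.5) and (3.7) give $x=X^r+o(\ell_r)$. If $j\in F$, the boundedness of $\omega_j$ gives $x_j\ge\ell_1-O(\eta)$. By (2.5),

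$$\sum_{s\le r}(\ell_s-\ell_{s+1})(D_j^s-1)\ge-o(\ell_r).$$

As $\ell_{s+1}=o(\ell_s)$, the first nonzero coefficient cannot be negative. This is (ii). Finally, if $r\ge\bar r$, then $R_{r+1}=\emptyset$, and (3.5) reads $x=X+O(\eta)$. □

**Theorem 3.4.** *Let Assumption 2.1 hold. There are a neighborhood $U$ of $z^*$ and $t_0>0$ such that, for $0<t<t_0$, the KKT points of $NLP(t)$ in $U$ are distinct points $z^S(t)$, one for each admissible set $S$. At $z^S(t)$, LICQ and strict complementarity hold, and $\nabla_z^2L$ is nonsingular on the tangent space with $\iota(S)$ negative eigenvalues. For a fixed vector $d^S$,*

$$z^S(t)=z^*+t\sum_{r=1}^{\bar r}(\ell_r-\ell_{r+1})\,d(D^r)+t\,d^S+o(t),\tag{3.8}$$

*and for $i\in S_r$,*

$$G_i(z^S(t))=t\Big(\ell_1-\ell_{r+1}+\ln\frac{v_i^*}{(QD^r)_i}+o(1)\Big).\tag{3.9}$$

*Proof.* Let $S$ be admissible. In Lemma 3.1(2), substitute $a=t(X+\xi)$ and define

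$$\Psi_t(\xi)_i=\frac{u_i-\delta_ie^{-a_i/t}}{t\ell_r}\ \ (i\in S_r),\qquad\Psi_t(\xi)_j=\frac{u_j-\delta_je^{-a_j/t}}{t}\ \ (j\in F).$$

The zeros of $\Psi_t$ are the solutions of $\rho=0$. Uniformly for bounded $\xi$, we have

$$u_J/t=QX+Q\xi+\bar u+O(t\ell_1^2),\quad\partial_\xi(u_J/t)\to Q,\quad\delta_J\to v_J^*,\quad\partial_\xi\delta_J\to0.$$

By (2.5), $e^{-X_i}=t\ell_r$ for $i\in S_r$. By (2.6), $e^{-X_j}=o(t)$ for $j\in F$. Hence $\Psi_t$ converges in $C^1$ on bounded sets to the map

$$\Psi_0(\xi)_i=(QD^r)_i-v_i^*e^{-\xi_i}\ \ (i\in S_r),\qquad\Psi_0(\xi)_j=(Q\xi+\bar u)_j\ \ (j\in F).$$

By condition (i) and the nonsingularity of $Q_{FF}$, this map has exactly one zero $\xi^*$, and $\xi_i^*=\ln(v_i^*/(QD^r)_i)$ on $S_r$. Its Jacobian at $\xi^*$ is block triangular and nonsingular. By the contraction principle, for small $t$ the map $\Psi_t$ has exactly one zero in a fixed small ball around $\xi^*$, and this zero tends to $\xi^*$.

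Let $z^S(t)$ be the corresponding KKT point. Then (3.9) holds, and (3.1) gives (3.8) with $d^S=d(\xi^*)+\bar z$. By (3.3), $|\omega_i|\to\infty$ on $S$ and $\omega_j\to0$ on $F$. So different sets give different points, and Lemma 3.2(1) gives the index. LICQ follows from MPCC-LICQ, and strict complementarity from $\lambda^*>0$.

It remains to exclude other KKT points. If no $U$ and $t_0$ did so, there would be KKT points $z\to z^*$ with $t\searrow0$, each different from all the $z^S(t)$. Pass to a subsequence on which each $|\omega_i|$ is either bounded or tends to infinity, and let $S$ consist of the indices of the second kind. Lemma 3.3 applies with $\eta=1$ and every $r$. Thus $S$ is admissible and $\xi=x-X$ is bounded. By Lemma 3.1(2), $\Psi_t(\xi)=0$. Every cluster point of $\xi$ is then a zero of $\Psi_0$, so $\xi\to\xi^*$. Eventually $z=z^S(t)$, a contradiction. □

If $J=\emptyset$, there is one KKT point, and its index is the C-index of [4]. If $J\ne\emptyset$, there are at most $2^{|J|}-1$, each at a distance of exact order $t\ln(1/t)$ from $z^*$. Their number and indices depend on the multipliers only through $W$ and the signs of $v^*_{\mathcal I_{00}}$.

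## 4 The Tolerance Threshold for Second Order Methods

Define

$$r^*=\min\{r\ge0\mid\text{no }r\text{-admissible set has index zero}\},\tag{4.1}$$

with $\min\emptyset=\infty$. Since $|J|$-admissible sets are admissible, either $r^*\le|J|$, or $r^*=\infty$ and some admissible set has index zero. Every set is $0$-admissible. Hence $r^*\ge1$ exactly when $z^*$ is M-stationary and $W$ is positive definite on $T_N$, where $N=\{i\in J\mid v_i^*<0\}$.

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(1) If $r^*=0$, then $z^*$ is not a limit of $\varepsilon_k$-second order stationary points of $NLP(t_k)$ for any $t_k\searrow0$ and $\varepsilon_k\to0$.*

*(2) If $1\le r^*<\infty$, there are constants $0<c<C$ and a neighborhood $U$ of $z^*$ such that, for all small $t$, $NLP(t)$ has*

- *no $(c\,t\ell_{r^*})$-second order stationary point in $U$;*
- *a $(C\,t\ell_{r^*})$-second order stationary point within distance $O(t\ell_1)$ of $z^*$.*

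*(3) If $r^*=\infty$, then $NLP(t)$ has strict local minimizers converging to $z^*$ as $t\searrow0$.*

*Proof.* Part (1) follows from Lemma 3.2(2). Part (3) follows from Theorem 3.4, because a nondegenerate KKT point of index zero is a strict local minimizer.

Suppose that the first assertion of (2) fails. Then there is an approximate KKT sequence satisfying (2.4) with $\varepsilon=o(t\ell_{r^*})$, so that $\eta=o(\ell_{r^*})$. Lemma 3.2(2) gives a set of index zero, and Lemma 3.3 shows that it is $r^*$-admissible. This contradicts (4.1).

For the second assertion, let $r=r^*-1$, and choose an $r$-admissible set $S$ with $\iota(S)=0$. Define $x\in\mathbb R^J$ by

$$x_i=\begin{cases}\ell_1-\ln\big((QX^r)_i/v_i^*\big),&i\in S\setminus R_{r+1},\\ \ell_1-\ell_{r+2},&i\in R_{r+1},\\ X_i^r+2\ell_{r+1},&i\in F.\end{cases}$$

By (2.5) and condition (i), the logarithms are defined for small $t$, and $x=X^r+O(\ell_{r+1})$. By (2.5) and condition (ii), $x_j\ge\ell_1+\ell_{r+1}$ on $F$.

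Put $\Omega_i=v_i^*e^{\ell_1-x_i}$. On the three index sets, $\Omega_i$ equals $(QX^r)_i$, $v_i^*\ell_{r+1}$ and $o(1)$, respectively. Since $QX^r$ vanishes on the last two sets,

$$\Omega=Qx+O(\ell_{r+1}),\qquad|\Omega_i|\to\infty\ \ (i\in S),\qquad\Omega_j\to0\ \ (j\in F).$$

Apply Lemma 3.1(2) with $a=tx$. Here $x$ and $\Omega$ are $O(\ell_1)$, and $\delta_J=v_J^*+O(t\ell_1)$. By (3.1),

$$\delta_i\rho_i/t=\Omega_i\big(1+O(t\ell_1)\big)-(Qx)_i+O(1)=O(\ell_{r+1}).$$

We obtain an $O(t\ell_{r+1})$-KKT point $z=z^*+O(t\ell_1)$ with $\omega_i=(1+o(1))\Omega_i$. By Lemma 3.2(1), $\nabla_z^2L$ is positive definite on $\bar T(z;t)$, so (2.4) holds as well. □

**Corollary 4.2.** *Let Assumption 2.1 hold, and let $t_k\searrow0$ and $\varepsilon_k=O(t_k)$. Then $z^*$ is a limit of $\varepsilon_k$-second order stationary points $z^k$ of $NLP(t_k)$ if and only if it is a limit of strict local minimizers of these problems. In that case, any such $z^k$ is within $O(t_k)$ of a strict local minimizer.*

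*Proof.* Since $t=o(t\ell_r)$ for all $r$, Theorem 4.1 shows that both properties are equivalent to $r^*=\infty$. By Lemmas 3.2(2) and 3.3, every subsequence has a further subsequence with $x=X+O(1)$ for some admissible $S$ of index zero. Then (3.1) and (3.8) give $z^k-z^S(t_k)=O(t_k)$ along it. Hence the distance from $z^k$ to the strict local minimizers, divided by $t_k$, has no subsequence tending to infinity. □

Algorithm 1 of [14] multiplies $t$ and $\varepsilon$ by the same factor. By the proof of [14, Theorem 4.5], the iterates passing its second order test are $O(t)$-second order stationary. Thus tightening that test cannot exclude any further point satisfying Assumption 2.1.

We now compute $r^*$ when $Q$ is positive definite. Put $Z_1=J$. For $r=1,2,\dots$, let $\hat D^r$ be the solution of

$$\min_D\ \tfrac12D^TQD\quad\text{s.t.}\quad D_i=0\ \ (i\in\hat S_1\cup\dots\cup\hat S_{r-1}),\qquad D_i\ge1\ \ (i\in Z_r),\tag{4.2}$$

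and set

$$\hat S_r=\{i\in Z_r\mid(Q\hat D^r)_i>0\},\qquad Z_{r+1}=\{i\in Z_r\setminus\hat S_r\mid\hat D_i^r=1\}.$$

If $Z_r\ne\emptyset$, then $0<(\hat D^r)^TQ\hat D^r=\sum_{i\in\hat S_r}(Q\hat D^r)_i$, so $\hat S_r\neq\emptyset$. Hence at most $|J|$ of these programs have a nonzero solution. Let $\hat S=\bigcup_r\hat S_r$.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $z^*$ be M-stationary, and let $W$ be positive definite on $T_J$. Then*

$$r^*=\min\{r\ge1\mid v_i^*<0\text{ for some }i\in\hat S_r\}.$$

*In particular, with tolerance $O(t)$, the point $z^*$ is a limit of approximate second order stationary points if and only if $v_i^*>0$ for all $i\in\hat S$. In that case $\hat S$ is the only admissible set of index zero.*

*Proof.* Under these hypotheses, $\iota(S)=0$ means $v_S^*>0$.

Let $S$ be $r$-admissible with $v_S^*>0$. We show by induction that $D^s=\hat D^s$ and $S_s=\hat S_s$ for $s\le r$. If this holds below $s$, then $Z_s$ consists of $R_s$ and those $j\in F$ with $D_j^1=\dots=D_j^{s-1}=1$. By (ii), $D^s$ is feasible for the $s$-th program (4.2). The vector $QD^s$ vanishes outside $S_1\cup\dots\cup S_s$. By (i), it is positive on $S_s$, where $D_i^s=1$. These are the KKT conditions of (4.2), so $D^s=\hat D^s$ and $S_s=\hat S_s$. It follows that $v^*>0$ on $\hat S_1\cup\dots\cup\hat S_r$. If $S$ is admissible, it also follows that $S=\hat S$.

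Conversely, let $v^*>0$ on $S=\hat S_1\cup\dots\cup\hat S_r$. For $s\le r$, the vector $\hat D^s$ equals one on $\hat S_s\cup\dots\cup\hat S_r$ and zero on the rest of $S$. Also $Q\hat D^s$ is positive on $\hat S_s$ and vanishes outside $\hat S_1\cup\dots\cup\hat S_s$. Induction in Definition 2.3 gives $D^s=\hat D^s$ and $S_s=\hat S_s$, so (i) holds. If $j\notin S$ and $D_j^1=\dots=D_j^{s-1}=1$, then $j\in Z_s$ and $D_j^s\ge1$, so (ii) holds. Thus $S$ is $r$-admissible with index zero.

The formula for $r^*$ follows, and Theorem 4.1 gives the statement on limits. □

**Remark 4.1.** In the setting of Theorem 4.3 with tolerance $O(t)$, the condition $\hat S=J$ is the exact substitute for ULSC. If it holds, then $z^*$ is a limit if and only if it is S-stationary. This covers $|J|=1$ and, more generally, $Q\mathbf 1_J>0$. If it fails, add multiples of the $H_i$, $i\in J$, to $f$ so that $v^*$ is positive on $\hat S$ and negative on $J\setminus\hat S$. This leaves $W$ unchanged and produces a limit that is not S-stationary.

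## 5 Examples

In each example $z=(a,b)\in\mathbb R^m\times\mathbb R^m$, the only constraint is $\min\{a,b\}=0$, and $z^*=0$. The objective has the form $\frac12a^TQa+(v^*)^Tb$ with all $v_i^*\neq0$. Thus MPCC-LICQ holds, $z^*$ is M-stationary, and $J=\{1,\dots,m\}$.

**Example 5.1.** Let

$$f=\tfrac12a_1^2+\tfrac12(a_2-\gamma a_1)^2+b_1-b_2.$$

For every $\gamma$, increasing $b_2$ is a feasible descent direction at the origin. If $2\notin\hat S_1$, then $\hat S_1=\{1\}$ and $\hat D^1=(1,\gamma)$. This happens exactly when $\gamma\ge1$. Theorems 4.1 and 4.3 give three regimes.

| Parameter | Levels | The origin is a limit |
|---|---|---|
| $\gamma<1$ | $2\in\hat S_1$ | above a threshold of order $t\ln(1/t)$ |
| $\gamma=1$ | $\hat S_1=\{1\}$, $\hat S_2=\{2\}$ | above a threshold of order $t\ln\ln(1/t)$ |
| $\gamma>1$ | $\hat S=\{1\}$ | of exact strict local minimizers |

For $\gamma=2$, the admissible sets are $\{1\}$ and $\{1,2\}$, with indices $0$ and $1$. So the regularization creates exactly one local minimizer and one saddle point near the origin.

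**Example 5.2.** Every number of logarithms occurs. With $a_0=0$, let

$$f=\tfrac12\sum_{i=1}^m(a_i-a_{i-1})^2+\sum_{i=1}^mv_i^*b_i.$$

The vector $D^r=\mathbf 1_{\{r,\dots,m\}}$ satisfies $a^TQD^r=a_r-a_{r-1}$ for all $a$. Hence it solves (4.2), and $\hat S_r=\{r\}$.

If $v^*=(1,\dots,1)$, then (3.9) gives the local minimizer

$$a_i(t)=t\big(\ell_1-\ell_{i+1}+o(1)\big),\qquad i=1,\dots,m.$$

If $v^*=(1,\dots,1,-1)$, the origin is not S-stationary and $r^*=m$. It is excluded by every tolerance $o(t\ell_m)$, but it is a limit for the tolerance $t\ell_r$ whenever $r<m$. Since $m$ is arbitrary, the order $O(t)$ in Corollary 4.2 cannot be replaced by $O(t\ell_r)$ for any fixed $r$.

**Example 5.3.** The bound $2^{|J|}-1$ is attained. Let $m\ge2$, $1/m<\beta<1/(m-1)$ and

$$f=\tfrac12\|a\|^2-\tfrac\beta2\Big(\sum_ia_i\Big)^2-\sum_ib_i.$$

The principal minors of $Q$ are $1-\beta|F|\ne0$. For nonempty $S$, put $y=\beta|S|/(1-\beta|F|)$, which exceeds one. Then $D_j^1=y$ on $F$, and $(QD^1)_i=1-y<0$ on $S$. So every nonempty $S$ is admissible, with index $|S|$.

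## 6 Conclusion

Under Assumption 2.1, we have determined the KKT points of the log-exponential regularization near a point that may violate ULSC, and the exact order of the tolerance needed to exclude that point. The method detects the signs of degenerate multipliers on the scales $t\ln(1/t),\ t\ln\ln(1/t),\dots$, and some signs are not detected at any accuracy. The results describe the points accepted by the stopping test, and do not say which of them a particular solver will reach.

Weakly active inequalities, singular reduced Hessians and pairs with two zero multipliers are not covered. The last case is of a different kind. If $f$ is a quadratic form in $(a,b)$ and the constraint is $\min\{a,b\}=0$, then $NLP(t)$ is a rescaled copy of $NLP(1)$, so letting $t$ tend to zero does not simplify the problem.
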